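# Trap-Free Ansätze for Efficiently Solvable Ground-State Problems, and Their Necessary Cost in Expressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancilla gadgets can remove barren plateaus from a parameterized quantum circuit (PQC), but training may still end in a poor local minimum. We determine how far such traps can be removed when the loss is the energy of a Hamiltonian on a known, polynomially long list of Pauli words, and the circuit may not depend on the coefficients. Take any PQC and any efficient quantum algorithm that prepares a low-energy state from coefficients known to inverse-polynomial precision. With polynomial overhead, we construct a modified circuit in which *every* approximate local minimum has energy at most that of the algorithm plus $\epsilon$. The algorithm is built into the fixed gates, which are not all Clifford. The modified circuit has no barren plateau, is trained in polynomial time from any initialization by perturbed stochastic gradient descent, and reproduces every state of the original PQC within trace distance $\epsilon$. Two converse results complete the picture. A polynomial-size trap-free ansatz exists only if such an algorithm exists. Moreover, an inverse-polynomial loss of expressibility is necessary: any polynomial-size ansatz that prepares $|0^n\rangle$ to superpolynomial accuracy has a trap of constant height for an Ising model that can be solved by inspection.

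## I. Introduction

A variational quantum algorithm tunes the angles of a parameterized quantum circuit (PQC) to minimize an expectation value [1]. One obstacle is the barren plateau, where gradients are exponentially small at typical parameters [2]. Non-unitary gadgets offer a remedy [3]. In particular, Chen, Shao, Liu and Wei [4] showed that one layer of ancilla gadgets gives an arbitrary PQC inverse-polynomial loss variance for local observables, while every original output state remains available. They left open whether training their modified PQCs (MPQCs) converges to good solutions. Later work showed that a large loss variance can coexist with many untrainable parameters [5].

The second obstacle is the presence of traps, or poor local minima [6,7]. Mathematically, we call $\Theta$ a *$\mu$-local minimum* of a loss $L$ if

$$|\partial_jL(\Theta)|\le\mu\ \text{ for all } j,\qquad \nabla^2L(\Theta)\succeq-\mu I. \tag{1}$$

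This includes exact local minima, flat saddles and plateaus. If the margin $\mu$ is inverse polynomial and all such points have low energy, local optimization succeeds from every starting point.

This cannot be expected for all Hamiltonians, since variational optimization is NP-hard [8]. Overparameterization can remove traps, but generally requires exponentially many parameters [9,10]. We therefore ask: is computational hardness the *only* reason for traps? If a low-energy state can be prepared efficiently by some method, can a given PQC be modified so that no trap lies above it?

In this work, we show that the answer is yes when the method needs the coefficients only to inverse-polynomial precision. We construct *twin-arm PQCs* (TPQCs), which do not depend on the coefficients of the Hamiltonian and are trained on its energy alone. All their approximate local minima match the chosen algorithm up to $\epsilon$ (Theorem 1). Unlike an MPQC, a TPQC contains the original circuit only approximately. We prove that this difference is forced: exact containment of a computational basis state leaves traps in every polynomial-size ansatz (Theorem 2). We then characterize the problems that admit a trap-free ansatz (Theorem 3) and treat depolarizing noise of known strength (Theorem 4).

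Building an algorithm into a trainable model is an idea from classical learning theory, due to Feldman [11], Abbe and Sandon [12], and Welper [13]. Those results follow a trajectory from a prescribed or reset starting point, whereas ours controls the whole landscape. Shamir [14] proved a landscape guarantee of our form for residual networks, with linear predictors as the benchmark. On the quantum side, Ref. [15] combines a hard fixed circuit with an easy training problem. Ref. [16] gives a BQP-hard family without poor local minima under thermal perturbations of the state, rather than changes of circuit parameters.

## II. Twin-Arm Parameterized Quantum Circuits (TPQCs)

Fix distinct non-identity $n$-qubit Pauli words $P_1,\dots,P_M$, and consider

$$H_c=\sum_{\alpha=1}^M c_\alpha P_\alpha,\qquad \|c\|_1=1.$$

All energies lie in $[-1,1]$. An *ansatz* is a circuit of fixed channels and Pauli rotations, with each angle used once. It may use ancillas and outputs an $n$-qubit state $\rho(\Theta)$. Its loss is $L(\Theta)=\operatorname{tr}[H_c\rho(\Theta)]$.

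Throughout, **an ansatz may depend on the list of Pauli words but not on $c$**. Without this restriction, one could hard-wire the answer. The original PQC $\mathcal C(\theta)$ is an arbitrary ansatz with $m$ angles and loss $E_{\mathcal C}(\theta)$.

A *solver* $\mathcal A$ is a quantum algorithm that maps a rational vector $\hat c$ to a state $\sigma(\hat c)$. Its energy at tolerance $\eta$ is

$$E_{\mathcal A}(c)=\sup_{\|\hat c-c\|_1\le\eta}\operatorname{tr}[H_c\,\sigma(\hat c)]. \tag{2}$$

If the coefficients are polynomially bounded integers before normalization, a small inverse-polynomial tolerance costs nothing, because the solver can recover $c$ by rounding.

The only trainable element we add is a *dial*: an ancilla prepared as $R_Y(x)|0\rangle$ and measured in the $Z$ or $X$ basis. A TPQC has the following parts.

- **Two arms.** Each has its own *sensor* dials. When an arm is used, its sensors are measured, the outcomes are decoded into $\hat c$, and the solver prepares $\sigma(\hat c)$.
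- **A switch and a selector.** The switch dials choose between the arms. The selector dials choose between the solver and the original PQC.
- **A probe branch.** With a small fixed probability $\lambda$, the circuit instead outputs a product state determined by at most three dials and classical randomness.

Up to a small error, the loss is

$$L^{\rm id}=(1-\lambda)\Big[(1-p)E_{\mathcal C}+p\big(qE_++(1-q)E_-\big)\Big]-W. \tag{3}$$

Here $E_\pm$ are the energies of the arms, $q$ and $p$ are set by the switch and the selector, and $-W$ is the contribution of the probe branch. Appendix A gives the full construction.

## III. Absence of Traps in TPQCs

The following theorem is our main result. Its formal version is proved in Appendix C.

**Theorem 1 (informal).** *For every PQC $\mathcal C$, solver $\mathcal A$ and $\epsilon,\eta\in(0,1]$, there are a TPQC and a margin $\mu\ge1/\mathrm{poly}(M,1/\epsilon,1/\eta,\log(m+2))$ such that, for every $c$:*

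1. *Every $\mu$-local minimum satisfies $L\le\min\{E_{\mathcal A}(c),E_{\mathcal C}(\theta)\}+\epsilon$.*
2. *Every output state of $\mathcal C$ is within trace distance $\epsilon$ of an output state of the TPQC.*
3. *For uniformly random angles, some partial derivative of $L$ has variance at least $1/\mathrm{poly}(M,1/\epsilon)$.*

*The TPQC calls $\mathcal C$ and $\mathcal A$ at most once each and uses polynomially many further gates.*

The probe branch pulls the sensors toward values that encode $c$. This pull must be weak, since the branch produces poor states and can carry little weight. An arm that is in use can therefore hold its sensors at wrong values.

The second arm resolves this difficulty. One term of $W$ gives the loss negative curvature at any stationary point where the switch is undecided. At a local minimum, one arm is thus almost idle. Its sensors feel essentially only the probe branch, so they encode $c$ correctly. The active arm must then be nearly as good as the idle one, or the switch would move.

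**Corollary 1.** *From any initialization, perturbed stochastic gradient descent with single-shot parameter-shift gradients, followed by selection of the best iterate, finds a point with $L\le E_{\mathcal A}(c)+2\epsilon$ with high probability. It uses polynomially many circuit runs.*

For example, take the Goemans–Williamson algorithm [17] as the solver. We obtain one ansatz for all weighted graphs on $n$ vertices. Each of its $\mu$-local minima has expected cut weight at least $0.878$ times the optimum, up to $O(\epsilon+\eta)$ times the total weight. Corollary 1 is consistent with the NP-hardness of locating exact local minima [18], since it only needs points satisfying Eq. (1).

The fixed gates of a TPQC are not all Clifford, unlike the entangling gates in Ref. [4]. Appendix G removes this difference by adding a two-local, coefficient-independent penalty on ancillas to the loss.

## IV. The Cost in Expressibility Is Necessary

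One might hope to recover the original PQC exactly by letting training turn off the probe branch. We show that no construction can do this and remain trap-free.

For even $n\ge4$ and $w\in\{\pm1\}^n$ with $\sum_iw_i=0$, consider the normalized two-pattern Hopfield model [19]

$$H^{(w)}=-\frac1{n^2-3n/2}\sum_{i<j}(1+2w_iw_j)Z_iZ_j. \tag{4}$$

Its ground configurations $\pm w$ can be read from the signs of the couplings. The next theorem is proved in Appendix D.

**Theorem 2.** *Suppose an ansatz with $D$ angles has a point $\Theta_0$ with $\langle0^n|\rho(\Theta_0)|0^n\rangle\ge1-f$. Let $2\le\ell\le D$ and $\beta=2(n+1)(2D)^\ell e^{-2n/9}$. Then, for some $w$, the loss of $H^{(w)}$ has the following properties.*

1. *$L(\Theta_0)$ exceeds the ground energy by at least $(1-f)/2$.*
2. *$\Theta_0$ is a $\mu$-local minimum with $\mu=3D\sqrt f+D\beta$.*
3. *Changing any $\ell$ angles of $\Theta_0$, by any amounts, lowers $L$ by at most $f+\beta$.*

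Take a polynomial-size PQC that can output $|0^n\rangle$, such as a hardware-efficient circuit with CZ or CNOT entanglers. Every polynomial-size modification that keeps its output states has $f=0$. This includes the MPQC of Ref. [4]. Such a modification has a trap of height at least $1/2$, where even changing $\Omega(n/\log n)$ angles at once gains only an exponentially small amount.

Theorems 1 and 2 therefore give a dichotomy for the family (4). Traps can be excluded with an inverse-polynomial margin at any inverse-polynomial expressibility error, and at no superpolynomially small error.

## V. Optimality and Classical Intractability

We next show that efficient algorithms are the right benchmark. A *problem* specifies, for each $n$, an efficiently computable list of $\mathrm{poly}(n)$ Pauli words, a set of allowed vectors $c$, and a target energy $E(c)$, such as the ground energy. Below, "polynomial" refers to $n$ and $1/\epsilon$, and for a solver also to its input length.

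**Theorem 3.** *There is an explicit ansatz $\mathcal U_S$, depending only on the Pauli list and an integer budget $S$, such that the following are equivalent for every problem.*

- *(a) There is a uniform polynomial-time solver with inverse-polynomial tolerance such that $E_{\mathcal A}(c)\le E(c)+\epsilon$ for all $\epsilon$ and all allowed $c$.*
- *(b) There are a uniform polynomial-size ansatz and an inverse-polynomial $\mu$ such that every $\mu$-local minimum has energy at most $E(c)+\epsilon$, for all $\epsilon$ and all allowed $c$.*
- *(c) Statement (b) holds for $\mathcal U_S$ with a polynomial budget $S$.*

The proof is in Appendix E. Statement (c) means that one need not even know the solver.

The absence of plateaus and traps also does not make the outcome of training classically predictable, unless $\mathsf{BPP}=\mathsf{BQP}$. We prove the following in Appendix F.

**Corollary 2.** *There are a family of 5-local Hamiltonians, inverse polynomials $\epsilon_0$ and $\mu$, and a polynomial-size TPQC whose $\mu$-local minima all lie within $2\epsilon_0$ of the ground energy. It is BQP-hard to output a number within $\epsilon_0$ of the energy of some $\mu$-local minimum.*

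## VI. Noise Robustness

Suppose that every dial, and every qubit of a probe state, is depolarized with a known constant strength $\gamma<1$. The original PQC and the solver may suffer arbitrary parameter-independent noise. Classical processing is noiseless.

**Theorem 4 (informal).** *If each $P_\alpha$ has weight $O(\log n)$, then Theorem 1 and Corollary 1 hold in this model, with an additional $\mathrm{poly}(n)$ overhead. The states of $\mathcal C$ and the energies $E_{\mathcal C}$ and $E_{\mathcal A}$ now refer to the noisy implementations.*

Thus no trap lies more than $\epsilon$ above what the solver achieves on the same hardware. Appendix C proves Theorems 1 and 4 together.

## VII. Conclusions and Discussions

For energy minimization over a known Pauli list, a polynomial-size trap-free ansatz exists exactly when an efficient solver with inverse-polynomial tolerance exists. Any PQC can be incorporated into this ansatz, at a cost in expressibility that is inverse polynomial and in general unavoidable.

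These are statements about which landscapes are possible. A TPQC contains its solver, so it provides no new ground-state algorithm, and the polynomials in our construction are large. We also do not claim that the original angles $\theta$ become trainable. It remains to be seen whether an idle, weakly probed copy helps in small practical circuits. Another open question is whether the penalty in Appendix G can be avoided.

## References

[1] M. Cerezo et al., Nat. Rev. Phys. **3**, 625 (2021).
[2] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
[3] A. Deshpande et al., arXiv:2411.05760.
[4] Z. Chen, Y. Shao, Z. Liu and Z. Wei, arXiv:2511.13408.
[5] S. Shirgure, E. Kökcü and S. Niu, arXiv:2606.23751.
[6] E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).
[7] N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, arXiv:2405.05332.
[8] L. Bittel and M. Kliesch, Phys. Rev. Lett. **127**, 120502 (2021).
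[9] M. Larocca et al., Nat. Comput. Sci. **3**, 542 (2023).
[10] X. You, S. Chakrabarti and X. Wu, arXiv:2205.12481.
[11] V. Feldman, *Evolvability from learning algorithms*, STOC 2008.
[12] E. Abbe and C. Sandon, arXiv:2001.02992.
[13] G. Welper, arXiv:2007.13664.
[14] O. Shamir, arXiv:1804.06739.
[15] E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas and V. Dunjko, arXiv:2406.07072.
[16] C.-F. Chen, H.-Y. Huang, J. Preskill and L. Zhou, arXiv:2309.16596.
[17] M. X. Goemans and D. P. Williamson, J. ACM **42**, 1115 (1995).
[18] D. E. Koh, T. Mundo, I. Sakos and A. Varvitsiotis, arXiv:2610.05128.
[19] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
[20] T. Gneiting and A. E. Raftery, J. Am. Stat. Assoc. **102**, 359 (2007).
[21] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan, arXiv:1902.04811.
[22] L. A. Levin, Probl. Inf. Transm. **9**, 265 (1973).
[23] J. Kempe, A. Kitaev and O. Regev, SIAM J. Comput. **35**, 1070 (2006).
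[24] S. Gharibian and J. Kempe, arXiv:1209.1055.

# Supplemental Material

## Appendix A: Circuit architecture

Let $k$ be the largest weight of the $P_\alpha$, and let $v=1-\gamma$. The noiseless case is $v=1$. A dial with angle $x$ gives a $\pm1$ outcome with mean $v\cos x$ in the $Z$ basis and $v\sin x$ in the $X$ basis.

### 1. Constants and dials

Set

$$\lambda=\frac\epsilon8,\qquad b=\frac{\lambda v^{k+3}}{10M},\qquad\delta=\frac\eta{15M},\qquad R=\Big\lceil\frac{2\ln(4M/\lambda)}{v^2\delta^2}\Big\rceil,\qquad N=4MR,$$

$$\zeta=\frac{\delta^2b}{20N},\qquad\kappa=\frac{\lambda\zeta}2,\qquad\nu=\Big(\frac\zeta4\Big)^3,\qquad\chi=\frac{\kappa\nu\zeta^2}{48}.$$

The dials are:

- $N$ sensors $x^a_{\alpha i}$, with $a\in\{+,-\}$, $\alpha\le M$ and $i\le2R$;
- $M$ reference dials $r_\alpha$;
- $Q$ switch dials $s_i$ and one partner dial $\phi$;
- $Q$ selector dials $t_i$.

The total number of angles is $D=m+N+M+2Q+1$. Put $\mu=\chi/(2Q)$, and let $Q$ be the least positive integer with

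$$\frac4v\,e^{-Qv^2\zeta^2/2}\le\frac\mu{2D}. \tag{A1}$$

The left side decays exponentially in $Q$ and the right side polynomially. Hence $N$, $Q$ and $1/\mu$ are polynomial in $M$, $1/\epsilon$, $1/\eta$, $v^{-k}$ and $\log(m+2)$.

### 2. Main branch

This branch runs with probability $1-\lambda$.

To read the switch, measure its dials in the $Z$ basis and let $\bar o$ be the average outcome. Clip $(1-\zeta)\bar o/v$ to $[-1,1]$, and draw a random sign with that mean. The selector is read in the same way. If the selector gives $-$, run $\mathcal C(\theta)$. Otherwise use the arm named by the switch.

To use arm $a$, measure $R$ of its sensors with index $\alpha$ in the $Z$ basis and the other $R$ in the $X$ basis, for each $\alpha$. Call the average outcomes $\bar Z_\alpha$ and $\bar X_\alpha$. Let $\hat c_\alpha$ be $\bar Z_\alpha/\bar X_\alpha$, clipped to $[-1,1]$ and rounded to precision $\delta$. If $\bar X_\alpha=0$, set $\hat c_\alpha=0$. Output $\sigma(\hat c)$. The resulting energy $E_a\in[-1,1]$ depends only on the sensors of arm $a$.

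Define

$$u=\frac1Q\sum_i\cos s_i,\qquad u'=\frac1Q\sum_i\sin s_i,$$

$$q=\frac{1+(1-\zeta)u}2,\qquad p=\frac12+\frac{1-\zeta}{2Q}\sum_i\cos t_i .$$

Without clipping, $q$ and $p$ would be the exact probabilities of the sign $+$.

### 3. Probe branch

Define

$$g=\sum_\alpha c_\alpha\cos r_\alpha,\qquad B=5b+\frac bN\sum_{a,\alpha,i}\sin x^a_{\alpha i}+\kappa\,(\cos\phi+u\sin\phi+\nu u'),$$

$$W=gB+\frac bN\sum_{a,\alpha,i}c_\alpha\cos x^a_{\alpha i}. \tag{A2}$$

Since $\kappa\le b$, we have $B\ge b$ everywhere. Each sensor enters $W$ through $c_\alpha\cos x+g\sin x$, a version of the spherical scoring rule [20].

We now realize $-W$ without knowing $c$. Expand $W=\sum_j\omega_jc_{\alpha_j}T_j$, where $T_j$ is a product of $d_j\le3$ sines and cosines of distinct dials. The weights $\omega_j>0$ do not depend on $c$, and

$$\sum_j\omega_j\le b+M(6b+3\kappa)\le10Mb=\lambda v^{k+3}.$$

In particular, $|W|\le\lambda$.

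Select term $j$ with overall probability $\omega_jv^{-d_j-|P_{\alpha_j}|}$, where $|P|$ is the weight of $P$. These probabilities sum to at most $\lambda$. Measure the dials of $T_j$, using $Z$ for a cosine and $X$ for a sine, and let $o$ be the product of the outcomes. Prepare $(I-oP_{\alpha_j})/2^n$, which is a uniform mixture of product states.

After noise, the expected energy of this output is $-v^{d_j+|P_{\alpha_j}|}c_{\alpha_j}T_j$. With the unused part of the probability $\lambda$, output $I/2^n$, which has energy zero. The branch contributes exactly $-W$.

## Appendix B: Technical preliminaries

Call a function *sinusoidal* if, in each angle separately, it has the form $a-A\cos(x-x^*)$ with $A\ge0$. The loss of any ansatz is sinusoidal, and so is $L^{\rm id}$.

**Lemma A.1.** *Let $F$ be sinusoidal.*

1. *A partial derivative of any order is bounded by the supremum of $|F|$ over the angles being differentiated, with the other angles held fixed.*
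2. *At a $\mu$-local minimum, changing one angle lowers $F$ by at most $3\mu$.*
3. *If $F\ge0$ depends on $\ell$ angles, its maximum is at most $2^\ell$ times its mean.*

*Proof.* In one angle, $A\le\sup|F|$, and derivatives are again sinusoidal. Induction gives part 1.

For part 2, put $y=x-x^*$. Then $A|\sin y|\le\mu$ and $A\cos y\ge-\mu$, and the possible decrease is $A(1-\cos y)$. If $\cos y\ge0$, this is at most $A|\sin y|\le\mu$. Otherwise $A\le\sqrt2\mu$, and it is at most $(1+\sqrt2)\mu$.

For part 3, nonnegativity gives $A\le a$. Thus $F$ is at most twice its average over any one angle, and we iterate. ∎

We will repeatedly use $|e^{ix}-e^{ix^*}|^2=2(1-\cos(x-x^*))$.

**Lemma A.2.** *The loss of the TPQC satisfies $\sup|L-L^{\rm id}|\le\mu/(2D)$.*

*Proof.* Clipping changes the mean of the switch sign by at most $1/v$, and only when $|\bar o/v-u|>\zeta$. By Hoeffding's inequality, this event has probability at most $2e^{-Qv^2\zeta^2/2}$. The probability of $+$ thus differs from $q$ by at most $v^{-1}e^{-Qv^2\zeta^2/2}$. The same holds for the selector and $p$. Each difference changes the energy by at most twice its size, so Eq. (A1) applies. ∎

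## Appendix C: Proof of Theorems 1 and 4

**Theorem A.1 (formal version).** *For every $c$ with $\|c\|_1=1$, the TPQC of Appendix A has the following properties.*

1. *Let $L'$ be sinusoidal with $\sup|L'-L|\le\mu/(2D)$, for example $L'=L$. Every $\mu$-local minimum of $L'$ satisfies $L'\le\min\{E_{\mathcal A}(c),E_{\mathcal C}(\theta)\}+\epsilon$.*
2. *If all $t_i=\pi$, the output is within trace distance $\epsilon$ of the output of $\mathcal C(\theta)$.*
3. *For uniform angles, $\max_\alpha\operatorname{Var}[\partial L/\partial r_\alpha]\ge b^2/(2M^2)$.*

*Proof.* If all $t_i=\pi$, then $p=\zeta/2$. The circuit runs $\mathcal C$ except with probability at most $\lambda+\zeta/2+\mu\le\epsilon$. This proves part 2.

The reference dials occur only in the probe branch, so $\partial L/\partial r_\alpha=Bc_\alpha\sin r_\alpha$. This derivative has mean zero. Part 3 follows from $B\ge b$ and $\max_\alpha|c_\alpha|\ge1/M$.

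For part 1, fix a $\mu$-local minimum of $L'$. Lemma A.2 gives $\sup|L'-L^{\rm id}|\le\mu/D$. By Lemma A.1(1), the gradients and Hessians of these functions differ entrywise by at most $\mu/D$. Our point is therefore a $\mu_0$-local minimum of $L^{\rm id}$, where

$$\mu_0=2\mu=\chi/Q .$$

We work with $L^{\rm id}$ in five steps.

**Step 1: the reference dials are aligned.** The angle $r_\alpha$ enters only through $-Bc_\alpha\cos r_\alpha$. Lemma A.1(2) gives $B(|c_\alpha|-c_\alpha\cos r_\alpha)\le3\mu_0$. Summing over $\alpha$,

$$0\le1-g\le3M\mu_0/b\le\delta. \tag{C1}$$

Set $K=\kappa g$, so that $\kappa/2\le K\le\kappa$.

**Step 2: one arm is idle.** Define

$$\Delta=\tfrac12(1-\lambda)(1-\zeta)\,p\,(E_+-E_-),\qquad h=K\sin\phi-\Delta .$$

As a function of the $s_i$ and $\phi$,

$$L^{\rm id}=\text{const}-K\cos\phi-hu-K\nu u'. \tag{C2}$$

At our point, write $(h,K\nu)=A(\cos s^*,\sin s^*)$, with $A\ge K\nu$ and $0<s^*<\pi$. Each $s_i$ enters Eq. (C2) as $-(A/Q)\cos(s_i-s^*)$. Lemma A.1(2) gives

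$$|e^{is_i}-e^{is^*}|^2\le\frac{6\mu_0Q}A\le\frac{12\chi}{\kappa\nu}=\frac{\zeta^2}4 .$$

Averaging over $i$,

$$|u-\cos s^*|\le\zeta/2,\qquad|u'-\sin s^*|\le\zeta/2. \tag{C3}$$

Likewise, $\phi$ enters as $-K\sqrt{1+u^2}\cos(\phi-\phi^*)$, where $\cos\phi^*=(1+u^2)^{-1/2}\ge1/\sqrt2$. Hence $|e^{i\phi}-e^{i\phi^*}|^2\le6\mu_0/K\le\zeta^2/4$, and $\cos\phi\ge1/2$.

Now shift all $s_i$ by $y$ and $\phi$ by $z$, and call the resulting loss $F(y,z)$. At the origin,

$$F_{yy}=hu+K\nu u'\le A,\qquad F_{zz}=K(\cos\phi+u\sin\phi)\le\sqrt2K,\qquad F_{yz}=Ku'\cos\phi .$$

The shift has squared length $Qy^2+z^2$. The Hessian condition in Eq. (1) therefore implies

$$\begin{pmatrix}F_{yy}+\mu_0Q&F_{yz}\\F_{yz}&F_{zz}+\mu_0\end{pmatrix}\succeq0 .$$

Since $\mu_0Q=\chi\le A$ and $\mu_0\le K/2$, the diagonal entries are at most $2A$ and $2K$. Nonnegativity of the determinant gives $K^2u'^2/4\le4AK$, that is,

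$$u'^2\le\frac{16A}K=\frac{16\nu}{\sin s^*}.$$

Suppose $\sin s^*>\zeta$. Then Eq. (C3) gives $u'>\frac12\sin s^*$, so $\sin^3s^*<64\nu=\zeta^3$, a contradiction. Thus $\sin s^*\le\zeta$. By Eq. (C3), $|u|\ge1-3\zeta/2$ and $u$ has the sign of $h$.

If $h>0$, then $1-q\le2\zeta$ and $\Delta\le K\le\kappa$. If $h<0$, then $q\le2\zeta$ and $-\Delta\le\kappa$. In either case, one arm has switch weight at most $2\zeta$. Call it idle and the other active. Since $(1-\lambda)(1-\zeta)\ge1/2$,

$$p\,(E_{\rm active}-E_{\rm idle})\le4\kappa. \tag{C4}$$

**Step 3: a rarely used arm encodes the Hamiltonian.** Let $a$ be any arm whose total weight, $pq$ or $p(1-q)$, is at most $2\zeta$. We claim that

$$E_a\le E_{\mathcal A}(c)+2\lambda. \tag{C5}$$

Write $(c_\alpha,g)=A_\alpha(\cos x_\alpha^*,\sin x^*_\alpha)$, where $1/2\le A_\alpha\le\sqrt2$. Move one sensor $x=x^a_{\alpha i}$ to $x^*_\alpha$. This raises $W$ by $(b/N)A_\alpha(1-\cos(x-x^*_\alpha))$. It changes the first term of Eq. (3) by at most $4\zeta$, whatever the solver does. Lemma A.1(2) gives

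$$\frac bNA_\alpha\big(1-\cos(x-x_\alpha^*)\big)\le4\zeta+3\mu_0\le5\zeta .$$

Hence every sensor of this arm satisfies $|e^{ix}-e^{ix^*_\alpha}|^2\le20\zeta N/b=\delta^2$.

By Hoeffding's inequality, all $2M$ averages $\bar Z_\alpha,\bar X_\alpha$ lie within $v\delta$ of their means, except with probability at most $4Me^{-Rv^2\delta^2/2}\le\lambda$. On this event, using Eq. (C1),

$$|A_\alpha\bar Z_\alpha/v-c_\alpha|\le3\delta,\qquad|A_\alpha\bar X_\alpha/v-1|\le4\delta .$$

It follows that $|\bar Z_\alpha/\bar X_\alpha-c_\alpha|\le7\delta/(1-4\delta)\le14\delta$. After clipping and rounding, $\|\hat c-c\|_1\le15M\delta=\eta$, so the output energy is at most $E_{\mathcal A}(c)$. The exceptional event adds at most $2\lambda$. This proves Eq. (C5).

**Step 4: the active arm is also good.** If $p\le2\zeta$, Eq. (C5) holds for both arms. Otherwise it holds for the idle arm, and Eq. (C4) gives

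$$E_{\rm active}\le E_{\rm idle}+2\kappa/\zeta=E_{\rm idle}+\lambda .$$

In both cases,

$$\bar E:=qE_++(1-q)E_-\le E_{\mathcal A}(c)+3\lambda .$$

**Step 5: the selector chooses the better source.** As a function of the $t_i$, the loss $L^{\rm id}$ is a sum of single-angle terms. Resetting all of them therefore lowers it by at most $3Q\mu_0=3\chi$. Setting them all to $0$ gives $p=1-\zeta/2$, and setting them all to $\pi$ gives $p=\zeta/2$. Using $|W|\le\lambda$,

$$L^{\rm id}\le(1-\lambda)\big(\min\{\bar E,E_{\mathcal C}\}+\zeta\big)+\lambda+3\chi\le\min\{\bar E,E_{\mathcal C}\}+3\lambda .$$

Combining this with Step 4 and $|L'-L^{\rm id}|\le\lambda$ gives $L'\le\min\{E_{\mathcal A},E_{\mathcal C}\}+7\lambda$. Since $7\lambda\le\epsilon$, part 1 follows. ∎

Theorem 1 is the case $v=1$. For Theorem 4, note that $v^{-k}=\mathrm{poly}(n)$ and that the proof treats $\mathcal C$ and $\mathcal A$ as black boxes.

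## Appendix D: Proof of Theorem 2

For a configuration $z\in\{\pm1\}^n$, let

$$m_1=\frac1n\sum_iz_i,\qquad m_2=\frac1n\sum_iw_iz_i,\qquad G(z)=1-m_1^2-2m_2^2 .$$

Expanding the squares gives $H^{(w)}=\text{const}+aG$, where $a=(2-3/n)^{-1}\in[1/2,1]$.

The numbers $m_1\pm m_2$ are the magnetizations of the two halves defined by $w$. Hence $|m_1|+|m_2|\le1$, and

$$1\ge G\ge|m_2|\,(2-3|m_2|)\ge-1 .$$

Thus $G$ is negative only if $|m_2|>2/3$. It equals $0$ on $|0^n\rangle$ and attains its minimum $-1$ at $z=\pm w$.

Write $G=G_+-G_-$ for its positive and negative parts, and let $F_\pm(\Theta)=\operatorname{tr}[G_\pm\rho(\Theta)]$. These functions are sinusoidal and take values in $[0,1]$. Moreover, $F_\pm(\Theta_0)\le f$. The height of $\Theta_0$ above the ground energy is $a(1+F_+-F_-)\ge(1-f)/2$. This proves part 1 for every $w$.

Choose $w$ uniformly among balanced strings. A uniform string is balanced with probability at least $1/(n+1)$. Hoeffding's inequality therefore gives, for each fixed $z$,

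$$\Pr_w\big[|m_2|>2/3\big]\le2(n+1)e^{-2n/9}.$$

Because the ansatz does not depend on $w$, the same bound holds for $\mathbb E_wF_-(\Theta)$ at every $\Theta$.

Let $\Omega$ be the set of points that differ from $\Theta_0$ in at most $\ell$ angles. It is a union of at most $D^\ell$ tori of dimension $\ell$. Applying Lemma A.1(3) to each torus gives $\mathbb E_w\sup_\Omega F_-\le\beta$. Fix $w$ with $\sup_\Omega F_-\le\beta$. For $\Theta\in\Omega$,

$$L(\Theta)-L(\Theta_0)\ge-F_-(\Theta)-F_+(\Theta_0)\ge-\beta-f ,$$

which proves part 3.

For part 2, Lemma A.1(1) and $\ell\ge2$ bound every first and second partial derivative of $F_-$ at $\Theta_0$ by $\beta$. Its Hessian thus has norm at most $D\beta$.

It remains to treat $F_+$. If $f=0$, then $\Theta_0$ minimizes $F_+$ and we are done. Otherwise, Taylor's theorem gives $0\le f+y\,\partial_jF_+(\Theta_0)+y^2/2$ for all $y$, so $|\partial_jF_+(\Theta_0)|\le\sqrt{2f}$.

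For a unit vector $\mathbf e$, let $\psi(y)=F_+(\Theta_0+y\mathbf e)$. Lemma A.1(1) gives $|\psi^{(4)}|\le\|\mathbf e\|_1^4\le D^2$. Hence

$$0\le\frac{\psi(y)+\psi(-y)}2\le f+\frac{y^2}2\psi''(0)+\frac{D^2y^4}{24}.$$

Taking $y^2=\sqrt f/D$ yields $\psi''(0)\ge-3D\sqrt f$. Adding the bounds for $F_+$ and $F_-$ proves part 2. ∎

## Appendix E: Proof of Corollary 1 and Theorem 3

We use the following result of Jin et al. [21]. Let $F:\mathbb R^D\to\mathbb R$ be bounded below, with $\ell_1$-Lipschitz gradient and $\ell_2$-Lipschitz Hessian. Suppose we have unbiased gradient estimates whose error has norm at most $\varsigma$. Run stochastic gradient descent from any $\Theta_0$, with a suitable step size and added isotropic Gaussian noise. With probability at least $1-\delta'$, it visits a point with

$$\|\nabla F\|\le\epsilon',\qquad\nabla^2F\succeq-\sqrt{\ell_2\epsilon'}\,I .$$

The number of steps is polynomial in $D$, $\ell_1$, $\ell_2$, $\varsigma$, $F(\Theta_0)-\inf F$, $1/\epsilon'$ and $\log(1/\delta')$.

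*Proof of Corollary 1.* By Lemma A.1(1), we may take $\ell_1=D$ and $\ell_2=D^{3/2}$. Sampling $\alpha$ with probability $|c_\alpha|$ and measuring $\operatorname{sgn}(c_\alpha)P_\alpha$ gives an unbiased $\pm1$ estimate of $L$. The parameter-shift rule then gives gradient estimates with $\varsigma=2\sqrt D$.

With $\epsilon'=\mu^2/D^{3/2}$, some iterate is a $\mu$-local minimum, and Theorem A.1 applies to it. Estimate the energy of every iterate to within $\epsilon/2$ and return the best. ∎

*Proof of Theorem 3.* The construction of $\mathcal U_S$ uses Levin's universal search [22]. Enumerate all programs that output a quantum circuit when given $n$, $\hat c$ and an accuracy $1/j$. Define a solver as follows.

1. Run the first $S$ programs, for each $j\le S$, for at most $S$ steps each. Replace invalid outputs by a circuit preparing $|0^n\rangle$.
2. Estimate the energy of each resulting circuit under $H_{\hat c}$ to within $1/S$, with total failure probability at most $1/S$.
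3. Output a fresh copy of the best state.

Let $\mathcal U_S$ be the TPQC of this solver, with a trivial $\mathcal C$ and with accuracy and tolerance both equal to $1/S$.

*(a) implies (c).* The entries of $\hat c$ have $O(\log(MS))$ bits. For a sufficiently large polynomial $S$, the solver in (a) is among the candidates, finishes in time, and has tolerance at least $1/S$. The coefficient error, the estimation error and the failure event each cost at most $2/S$. By Theorem 1, every $\mu$-local minimum of $\mathcal U_S$ has energy at most $E(c)+\epsilon+7/S$. Rescale $\epsilon$.

*(c) implies (b).* This is immediate.

*(b) implies (a).* Let the ansatz have $D$ angles, and set $\eta=\min\{\epsilon,\mu/(2D)\}$. If $\|\hat c-c\|_1\le\eta$, the losses for $\hat c$ and $c$ differ by at most $\eta$ everywhere. By Lemma A.1(1), a $(\mu/2)$-local minimum for $\hat c$ is a $\mu$-local minimum for $c$.

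The solver runs the procedure of Corollary 1 on $H_{\hat c}$, with margin $\mu/2$ and failure probability $\epsilon$. It outputs the state at the selected iterate. Its energy under $H_c$ is at most $E(c)+4\epsilon+2\eta\le E(c)+6\epsilon$. Rescale $\epsilon$. ∎

## Appendix F: Proof of Corollary 2

Let the bit string $y$ describe a circuit of $T$ two-qubit gates from a fixed universal set, which rejects with probability $p_y$. We use three known facts.

- Kitaev's 5-local clock Hamiltonian $H_y\succeq0$, without its output term, has a kernel spanned by the efficiently preparable history state $|h_y\rangle$. Its next eigenvalue is at least $\Gamma=\Omega(T^{-3})$ [23,24].
- The output term is a 2-local projector $\Pi$ with $\langle h_y|\Pi|h_y\rangle=p_y/(T+1)$.
- For $J>2$, the projection lemma [23] places the ground energy of $(J/\Gamma)H_y+\Pi$ at most $1/(J-2)$ below $p_y/(T+1)$.

Take $J=100(T+1)+2$. Add fields $\sum_j(-1)^{y_j}Z_j$ on new qubits and discard the identity term. Add one more positive field on another new qubit, so that the coefficient norm equals the same polynomial $\mathcal N$ for all $y$ of a given size. Divide by $\mathcal N$. The Pauli list consists of all non-identity words of weight at most five.

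With tolerance $1/(2\mathcal N)$, a solver reads $y$ from the signs of the fields. It prepares $|h_y\rangle$ and puts the field qubits in their ground state. Its energy is

$$E_{\mathcal A}=e_y+\frac{p_y}{(T+1)\mathcal N},$$

where the shift $e_y$ is classically computable in polynomial time. This is within $\epsilon_0=1/[100(T+1)\mathcal N]$ of the ground energy.

Apply Theorem 1 with $\epsilon=\epsilon_0$. Every $\mu$-local minimum lies within $2\epsilon_0$ of the ground energy and within $\epsilon_0$ of $E_{\mathcal A}$. Knowing its energy to within $\epsilon_0$ determines $p_y$ to within $0.02$, which is BQP-hard. ∎

## Appendix G: Circuits whose fixed gates are all Clifford

**Corollary A.1.** *Suppose $v=1$ and $\mathcal C$ consists of Clifford gates and Pauli rotations. The TPQC can be replaced by a polynomial-size circuit of Clifford gates and independent Pauli rotations, with ancillas in fixed single-qubit states, such that the following holds. There is a 2-local ancilla observable $H_{\rm pen}$, of polynomial norm and independent of $c$, for which every $\mu$-local minimum of $\langle H_c+H_{\rm pen}\rangle$ has $\langle H_c\rangle\le E_{\mathcal A}(c)+\epsilon$.*

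*Proof.* Run $\mathcal C$ unconditionally and select outputs by controlled swaps. Defer all measurements. Compile the fixed part into Clifford gates and $N_T$ $T$ gates, with energy error at most $\mu/(4D)$.

Suppose the $j$th $T$ gate acts on qubit $d$. Introduce two ancillas $a,a'$ with Bloch vector $(\tau,0,\sqrt{1-\tau^2})$. Replace the gate by a trainable rotation $e^{-i\psi_jZ_dZ_a/2}$ and a CZ gate on $d,a'$. These ancillas are not touched again.

In the Heisenberg picture, for any state of the other qubits,

$$\langle X_a\rangle=\tau\cos\psi_j,\qquad\langle Y_aX_{a'}\rangle=\tau^2\sin\psi_j .$$

Thus the observable

$$O_j=I-\frac1{\sqrt2}\Big(\frac{X_a}\tau+\frac{Y_aX_{a'}}{\tau^2}\Big)$$

has expectation $1-\cos(\psi_j-\pi/4)$. Set $H_{\rm pen}=\Lambda\sum_jO_j$.

At a $\mu$-local minimum $(\Theta,\psi)$, Lemma A.1(2) gives $\Lambda(1-\cos(\psi_j-\pi/4))\le2+3\mu$. Hence $\psi_j$ is within $O(\Lambda^{-1/2})$ of $\pi/4$, modulo $2\pi$.

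For the remaining qubits, each new ancilla acts as a classical control that equals $1$ with probability at most $\tau^2/2$. At this $\psi$, the function $L'(\cdot)=\langle H_c\rangle(\cdot,\psi)$ therefore satisfies

$$\sup|L'-L|\le\frac\mu{4D}+O\big(N_T(\tau^2+\Lambda^{-1/2})\big).$$

This is at most $\mu/(2D)$ for polynomially large $1/\tau$ and $\Lambda$. The penalty does not depend on $\Theta$, so $\Theta$ is a $\mu$-local minimum of $L'$. Theorem A.1 completes the proof. ∎
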